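\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algorithmic}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ox}{\bar{x}}
\newcommand{\oz}{\bar{z}}
\newcommand{\oL}{\bar{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\prox}{\mathbf{prox}}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
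\newtheorem{Remark}[Theorem]{Remark}

\title{\bf An elementary proof of quadratic convergence for the Newton
method with effective subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Nghia, Vo, and Vu that the
Newton method with effective subspaces converges quadratically near a
tilt-stable minimizer of a convex problem with a polyhedral regularizer.
The original argument uses the calculus of generalized Hessians and the
Reduction Lemma. We replace both by one inclusion between subdifferentials
of the conjugate regularizer, which follows from the pigeonhole principle.
No hypothesis is added. The same proof covers the more recent Newton method
with effective sets.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020).} 49M15, 52B99, 65K10, 90C25

\medskip
\noindent{\bf Keywords:} Nonsmooth Newton methods, Effective subspaces,
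Polyhedral functions, Tilt stability, Quadratic convergence

\section{Introduction}

This paper concerns the local analysis of a Newton method for the composite
problem
\begin{equation}\label{p:CP}
\min_{x\in\XX}\qquad \varphi(x):=f(x)+g(x)
\end{equation}
on a Euclidean space $\XX$. Throughout, $f:\XX\to\R$ is convex and of class
$\mathcal C^2$, and $g:\XX\to\R\cup\{+\infty\}$ is proper, convex, and
{\em polyhedral}, meaning that its epigraph is described by finitely many
linear inequalities. Examples of $g$ include the $\ell_1$, $\ell_\infty$,
and sorted $\ell_1$ norms, the 1D total variation, and indicator functions
of polyhedra.

One family of Newton methods for \eqref{p:CP} differentiates the mapping
$\partial g$ in a generalized sense and converges superlinearly
\cite{GO21,MS21}. Another takes smooth Newton steps along an active manifold
\cite{BIM23,LW21}. It converges quadratically, but assumes that
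$-\nabla f(\ox)$ lies in the relative interior of $\partial g(\ox)$ at the
minimizer $\ox$. Nghia, Vo, and Vu \cite{NVV25} obtained the quadratic rate
without this non-degeneracy assumption by means of the following scheme, in
which $\oz:=-\nabla f(\ox)$, $g^*$ is the conjugate of $g$, and ``par''
denotes the parallel subspace.

\begin{algorithm}[H]
\caption{Newton method with effective subspaces \cite{NVV25}}\label{algo}
Input: $x_0\in\XX$, $\eta>0$. For $k=0,1,\ldots$:
\begin{algorithmic}[1]
\STATE Select $y_k\in\XX$ and $z_k\in\partial g(y_k)$ with
\begin{equation}\label{eq:approx}
\|y_k-\ox\|+\|z_k-\oz\|\le\eta\|x_k-\ox\|.
\end{equation}
\STATE With $L_k:=\para\partial g^*(z_k)$, let $d_k$ solve
\begin{equation}\label{p:Sub}
\min_{d\in L_k}\quad \frac12\la\nabla^2f(y_k)d,d\ra-\la z_k+\nabla f(y_k),d\ra.
\end{equation}
\STATE Put $x_{k+1}:=y_k-d_k$.
\end{algorithmic}
\end{algorithm}

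Their main result \cite[Theorem~3.1]{NVV25} says that
{\bf Algorithm~\ref{algo}} is well defined and quadratically convergent near
a {\em tilt-stable} minimizer around which $\nabla^2f$ is Lipschitz
continuous. Its proof has two substantial steps. The first shows that
$\nabla^2f(y_k)$ is uniformly positive definite on the varying subspaces
$L_k$. It combines two characterizations of tilt stability
\cite{CHNS24,MN15}, a sum rule for generalized Hessians
\cite[Proposition~1.121]{M06}, and a formula for the kernel of the
generalized Hessian of $g$ \cite{MR12}. The second shows that $z_k-\oz$ is
orthogonal to $L_k$. It uses the tangent, normal, and critical cones of the
epigraph of $g$ and the Reduction Lemma
\cite[Theorem~2E.3 and Lemma~2E.4]{DR14}. In the sequel \cite{NVV26}, the
same authors replace $L_k$ by a smaller {\em effective set} in order to
globalize the method, and the generalized Hessian remains a central tool.

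\medskip
{\bf Our contribution.} We observe that both steps are immediate from the
relation
\begin{equation}\label{eq:key}
\ox\in\partial g^*(z)\subset\partial g^*(\oz),
\end{equation}
valid for all $(y,z)\in\gph\partial g$ near $(\ox,\oz)$. In turn,
\eqref{eq:key} holds simply because $\partial g^*$ has a closed graph and
only finitely many different values. This gives a proof of the full theorem
in which $g$ enters only through subgradient inequalities and a counting
argument.

Relation \eqref{eq:key} belongs to a well-known circle of ideas, and we do
not claim it as new. Its first half appears in the proof in \cite{NVV25}. Its
second half is a form of the identification of exposed faces by Burke and
Mor\'e \cite{BM94}; see also the two-sided bounds on active strata in
\cite{FMP18}. Splitting a graph into finitely many closed pieces and
discarding those that miss the reference point is a device of Robinson
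\cite{R81}, used for identification by Lewis and Wright \cite{LW11}. The
closest argument we know is due to Deng
\cite[proofs of Lemmas~3.1 and~3.3]{D26}, who uses the faces of the epigraph
to analyze a different Newton method for regularized least squares.
Remark~\ref{rem:compare} gives a detailed comparison.

\section{Preliminaries}

We write $\B_r(\ox)$ for the closed ball of radius $r$ about $\ox$. The
{\em parallel subspace} of a nonempty set $C\subset\XX$ is
$\para C:=\Span(C-C)$. It equals $\Span(C-x)$ for each $x\in C$.

\subsection{Facts from Convex Analysis}

Recall that $z\in\partial g(x)$ means $g(u)\ge g(x)+\la z,u-x\ra$ for all
$u\in\XX$. As $g$ is proper, convex, and lower semicontinuous, the graph
$\gph\partial g$ is closed \cite[Theorem~24.4]{R70}, and
\cite[Theorem~23.5]{R70} gives
\begin{equation}\label{eq:inverse}
\partial g^*(z)=\{x\in\XX\mid z\in\partial g(x)\}
=\{x\in\XX\mid x\mbox{ minimizes }g-\la z,\cdot\ra\}.
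\end{equation}
In particular, $\partial g^*(z)$ is closed and convex. Since a function is
constant on its set of minimizers,
\begin{equation}\label{eq:affine}
g(x)-g(x')=\la z,x-x'\ra\quad\mbox{for all}\quad x,x'\in\partial g^*(z).
\end{equation}

Polyhedrality is needed only for the next lemma. It expresses the textbook
fact that a polyhedron has finitely many faces, and we include the proof.

\begin{Lemma}[Finiteness]\label{lem:finite}
The family of sets $\{\partial g^*(z)\mid z\in\XX\}$ is finite.
\end{Lemma}

\begin{proof}
Describe $\epi g$ by finitely many linear inequalities, and partition it
into finitely many classes according to which inequalities are active. By
\eqref{eq:inverse}, $\partial g^*(z)$ is the projection onto $\XX$ of the
set of minimizers of $\lambda(x,t):=t-\la z,x\ra$ over $\epi g$. It suffices
to show that this set is a union of classes. If $p$ is a minimizer and $q$
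is in the class of $p$, then $p+s(p-q)\in\epi g$ for small $s>0$. Hence
$\lambda(p-q)\ge0$, and $q$ is a minimizer too.
\end{proof}

\subsection{Tilt stability}

In \cite[Theorem~3.1]{NVV25}, the hypothesis that $\ox$ is a tilt-stable
minimizer is spelled out as
\begin{equation}\label{eq:tilt}
\oz:=-\nabla f(\ox)\in\partial g(\ox)\quad\mbox{and}\quad
\Ker\nabla^2f(\ox)\cap\oL=\{0\},\quad\mbox{where}\quad
\oL:=\para\partial g^*(\oz).
\end{equation}
We use it in the same form, so the reader may go directly to
Section~\ref{sec:main}. The original definition of Poliquin and Rockafellar
\cite{PR98} asks for some $\gamma>0$ such that, for all $v$ near $0$, the
function $\varphi-\la v,\cdot\ra$ has a unique minimizer $M(v)$ on
$\B_\gamma(\ox)$, with $M$ Lipschitz continuous and $M(0)=\ox$. That this
implies \eqref{eq:tilt} is due to Cui, Hoheisel, Nghia, and Sun
\cite[Theorem~4.3]{CHNS24}. We verify it directly, so that our proof is
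complete under either reading of the hypothesis.

\begin{Proposition}[Tilt stability implies the kernel condition]
If $\ox$ is a tilt-stable minimizer of $\varphi$ in the sense of
\cite{PR98}, then \eqref{eq:tilt} holds.
\end{Proposition}

\begin{proof}
Fermat's rule gives $\oz\in\partial g(\ox)$, so $\ox$ lies in the convex set
$E:=\partial g^*(\oz)$. Each $x\in E$ satisfies
$\nabla f(x)+\oz\in\partial\varphi(x)$, and therefore
$x=M(\nabla f(x)+\oz)$ if $x$ is close to $\ox$. With $\mu$ a Lipschitz
constant of $M$, we get
\[
\|x-x'\|\le\mu\|\nabla f(x)-\nabla f(x')\|
\quad\mbox{for all } x,x'\in E\mbox{ close to }\ox.
\]
Given $a,b\in E$, insert $x=\ox+t(a-\ox)$ and $x'=\ox+t(b-\ox)$, divide by
$t$, and let $t\downarrow0$. This yields
$\|a-b\|\le\mu\|\nabla^2f(\ox)(a-b)\|$. Since $E-E$ is convex and symmetric,
every vector in its span $\oL$ is a multiple of some such $a-b$, and
\eqref{eq:tilt} follows.
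\end{proof}

\section{Quadratic convergence of the Newton method with effective subspaces}
\label{sec:main}

We first prove \eqref{eq:key} and read off the three properties of effective
subspaces that we need.

\begin{Lemma}[Effective subspaces near the solution]\label{lem:key}
Let $\oz\in\partial g(\ox)$ and $\oL:=\para\partial g^*(\oz)$. There is
$r>0$ such that \eqref{eq:key} holds for every $(y,z)\in\gph\partial g$ with
$\|y-\ox\|+\|z-\oz\|\le r$. For each such pair, the subspace
$L:=\para\partial g^*(z)$ satisfies
\[
\mbox{\bf(a)}\ \ L\subset\oL,\qquad\quad
\mbox{\bf(b)}\ \ y-\ox\in L,\qquad\quad
\mbox{\bf(c)}\ \ z-\oz\in L^\perp.
\]
\end{Lemma}

\begin{proof}
Suppose that \eqref{eq:key} fails along a sequence $(y_j,z_j)\to(\ox,\oz)$
in $\gph\partial g$. By Lemma~\ref{lem:finite}, we may pass to a subsequence
on which $\partial g^*(z_j)$ is one fixed set $F$. This set is closed and
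contains every $y_j$, so $\ox\in F$. If $x\in F$, then
$(x,z_j)\in\gph\partial g$ for all $j$, so $(x,\oz)\in\gph\partial g$. Thus
$\ox\in F\subset\partial g^*(\oz)$, a contradiction.

Now {\bf(a)} follows from $\partial g^*(z)\subset\partial g^*(\oz)$, and
{\bf(b)} from $y,\ox\in\partial g^*(z)$. For $x\in\partial g^*(z)$, relation
\eqref{eq:key} lets us apply \eqref{eq:affine} to the points $x,\ox$ with
both $z$ and $\oz$:
\[
\la z,x-\ox\ra=g(x)-g(\ox)=\la\oz,x-\ox\ra.
\]
The vectors $x-\ox$ span $L$, which proves {\bf(c)}.
\end{proof}

\begin{Theorem}[{Quadratic convergence, \cite[Theorem~3.1]{NVV25}}]\label{thm:main}
Let $\ox$ be a tilt-stable minimizer of \eqref{p:CP}, that is, let
\eqref{eq:tilt} hold, and let $\nabla^2f$ be Lipschitz continuous near
$\ox$. For every $\eta>0$ there are $\ve,C>0$ such that the following hold
in {\bf Algorithm~\ref{algo}}, for every $x_0\in\B_\ve(\ox)$ and every
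selection of pairs $(y_k,z_k)\in\gph\partial g$ obeying \eqref{eq:approx}.
\begin{itemize}
\item[\bf(i)] Each subproblem \eqref{p:Sub} has exactly one solution $d_k$.
\item[\bf(ii)] $x_k\to\ox$, and $\|x_{k+1}-\ox\|\le C\|x_k-\ox\|^2$ for all
$k\ge0$.
\end{itemize}
\end{Theorem}

\begin{proof}
The operator $\nabla^2f(\ox)$ is positive semidefinite, so its quadratic
form vanishes only on its kernel. By \eqref{eq:tilt}, this form is positive
definite on $\oL$. By continuity, we can shrink the radius $r$ of
Lemma~\ref{lem:key} and find $\kappa,\ell>0$ such that $\nabla^2f$ is
$\ell$-Lipschitz on $\B_r(\ox)$ and
\begin{equation}\label{eq:pd}
\la\nabla^2f(y)w,w\ra\ge\kappa\|w\|^2
\quad\mbox{for all}\quad y\in\B_r(\ox),\ w\in\oL.
\end{equation}
Put $C:=\ell\eta^2/(2\kappa)$ and $\ve:=\min\{r/\eta,\,1/(2C)\}$.

Suppose that $x_k\in\B_\ve(\ox)$, and write $H:=\nabla^2f(y_k)$. By
\eqref{eq:approx}, Lemma~\ref{lem:key} applies to $(y_k,z_k)$. By {\bf(a)}
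and \eqref{eq:pd}, the objective of \eqref{p:Sub} is strongly convex on
$L_k$, so $d_k$ exists and is unique. By {\bf(b)}, the error
$e:=x_{k+1}-\ox=(y_k-\ox)-d_k$ lies in $L_k$. Optimality of $d_k$ in the
direction $e$, followed by {\bf(c)}, gives
\begin{equation}\label{eq:opt}
\la Hd_k,e\ra=\la z_k+\nabla f(y_k),e\ra=\la\nabla f(y_k)-\nabla f(\ox),e\ra.
\end{equation}
Hence, by \eqref{eq:pd} and Taylor's estimate for $\nabla f$ at $y_k$,
\begin{equation}\label{eq:est}
\kappa\|e\|^2\le\la He,e\ra
=\big\la\nabla f(\ox)-\nabla f(y_k)-H(\ox-y_k),\,e\big\ra
\le\frac{\ell}{2}\|y_k-\ox\|^2\,\|e\|.
\end{equation}
Together with \eqref{eq:approx}, this yields
\[
\|x_{k+1}-\ox\|\le\frac{\ell}{2\kappa}\|y_k-\ox\|^2
\le C\|x_k-\ox\|^2\le\frac12\|x_k-\ox\|.
\]
So $x_{k+1}\in\B_\ve(\ox)$, and {\bf(i)} and {\bf(ii)} follow by induction.
\end{proof}

\begin{Remark}[Dependence on $\eta$]
As in \cite{NVV25}, the number $\eta$ is an input of the algorithm and $\ve$
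depends on it. This cannot be avoided. Take $f(x)=\sqrt{1+x^2}$ and $g=0$ on
$\R$, so that $\ox=0$. For any $x_0\ne0$, the choice $(y_k,z_k)=(1,0)$ gives
$x_k=-1$ for all $k\ge1$, and it obeys \eqref{eq:approx} with
$\eta=\max\{1,1/|x_0|\}$.
\end{Remark}

The proof compares $d_k$ with only one feasible point, namely $y_k-\ox$. It
therefore also gives the local quadratic convergence of the method with
effective sets, established in \cite[Section~3]{NVV26}.

\begin{Corollary}[Effective sets and proximal gradient pairs]
Theorem~\ref{thm:main} remains true if $L_k$ in \eqref{p:Sub} is replaced by
$\mathcal D_k:=y_k-\partial g^*(z_k)$. For either subproblem and any fixed
$\alpha>0$, assertions {\bf(i)} and {\bf(ii)} hold for all $x_0$ near $\ox$
with the choice
\[
u_k:=x_k-\alpha\nabla f(x_k),\qquad y_k:=\prox_{\alpha g}(u_k),\qquad
z_k:=(u_k-y_k)/\alpha.
\]
\end{Corollary}

\begin{proof}
In the inductive step above, $\mathcal D_k$ is a closed convex subset of
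$L_k$, and it contains $y_k-\ox$ by \eqref{eq:key}. So $d_k$ again exists
and is unique, and $e=(y_k-\ox)-d_k\in L_k$ is a feasible direction at
$d_k$. The first equality in \eqref{eq:opt} becomes ``$\ge$'' and the
equality in \eqref{eq:est} becomes ``$\le$''. Nothing else changes.

For the last claim, note that $z_k\in\partial g(y_k)$ and
$\ox=\prox_{\alpha g}(\ox+\alpha\oz)$. The maps $\prox_{\alpha g}$ and
$u\mapsto u-\prox_{\alpha g}(u)$ are nonexpansive. If $\beta$ is a Lipschitz
constant of $\nabla f$ on $\B_1(\ox)$ and $x_k\in\B_1(\ox)$, then
\[
\|y_k-\ox\|+\|z_k-\oz\|\le(1+\alpha^{-1})\|u_k-\ox-\alpha\oz\|
\le(1+\alpha^{-1})(1+\alpha\beta)\|x_k-\ox\|.
\]
Thus the induction runs with $\eta:=(1+\alpha^{-1})(1+\alpha\beta)$ and with
$\min\{\ve,1\}$ in place of $\ve$.
\end{proof}

\begin{Remark}[Comparisons with \cite{D26,NVV25,NVV26}]\label{rem:compare}
{\bf Differences:} The proof in \cite{NVV25} does not use the inclusion
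$\partial g^*(z_k)\subset\partial g^*(\oz)$. It controls the Hessian on each
$L_k$ through the generalized Hessian of $\varphi$ at nearby points. With
the inclusion, all the $L_k$ lie in the single subspace $\oL$ that appears
in the hypothesis, and continuity of $\nabla^2f$ suffices. The same inclusion
reduces {\bf(c)}, which \cite{NVV25} derives from the Reduction Lemma, to
one line.

Deng \cite{D26} treats quadratic $f$ and a semismooth Newton method for the
proximal point equation. He computes the subdifferential on the relative
interior of each projected face of $\epi g$ and shows that its parallel
subspace is the orthogonal complement of that of the face. He then describes
the limiting Jacobians of the proximal mapping, and shows that the faces
relevant at the solution lie in $\partial g^*(\oz)$. Lemma~\ref{lem:key}
shares the finiteness idea and this last inclusion, but needs no relative
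interiors, subdifferential formulas, proximal mappings, or Jacobians.

{\bf Similarities:} Properties {\bf(b)} and {\bf(c)}, and the idea of
testing the Newton equation against $x_{k+1}-\ox$, come from \cite{NVV25}.
Estimate \eqref{eq:est} is the classical one for Newton's method. The
exactness \eqref{eq:affine} of the linearization of $g$ on $\partial g^*(z)$
is the starting point of \cite{NVV26}.
\end{Remark}

\section{Conclusion}

By Lemma~\ref{lem:key}, a step of {\bf Algorithm~\ref{algo}} near the
solution is an ordinary Newton step from $y_k$ for the smooth function
$f+\la\oz,\cdot\ra$, restricted to the affine space $\ox+L_k$. This space
may change at every iteration. However, it always passes through the
critical point $\ox$ of that function, and it always lies in $\ox+\oL$,
along which the Hessian is positive definite. These two facts account for
the quadratic rate, and neither requires non-degeneracy.

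\end{document}
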